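# Missing Information Determines the Mean Number of Likelihood Maxima near the Truth in Laplace Mixture Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Oracle theorems for Laplace mixture regression assert that some local maximizer of the penalized likelihood lies near the true parameter. We count these maximizers. We assume a fixed number of components with distinct slopes, smooth light-tailed covariates such as Gaussian ones, and a dimension at most a small power of the sample size. A sparse group Lasso penalty with suitable nonrandom weights is allowed. The expected number of local maximizers in a fixed neighborhood of the truth is asymptotic to $\det K/\det H$, where $K$ and $H$ are the information matrices for the selected regression coefficients with and without the component labels. This ratio is exponential in the number of coefficients. A similar formula counts the saddle points by index. All these points lie within $1/n$ of each other, up to powers of the dimension and of $\log n$. In fixed dimension, the probability of several maximizers stays bounded away from zero.

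## Keywords

Mixture Regression, Laplace Distribution, Local Maxima, Missing Information, Sparse Group Lasso

## 1. Introduction

A mixture likelihood with unknown scales is unbounded, so its asymptotic theory concerns a local maximizer near the true parameter. For Gaussian mixture regression, such a maximizer was obtained in [1]. For regular models it is unique with probability tending to one [2], and Mei, Bai and Montanari [3] extended this picture to smooth losses in growing dimension. Local convergence results for the EM algorithm, such as [4], are set in the same smooth framework.

Later work developed the model in two directions. Song, Yao and Xing [5] and Nguyen and McLachlan [6] gained robustness by using Laplace errors. Khalili and Chen [7] added penalties for variable selection. Wang and Ye [8] combined Laplace errors with the adaptive sparse group Lasso, stated an oracle theorem for one local maximizer, and searched for it by restarting EM. This leaves open how many local maximizers lie near the truth, and whether it matters which one is found.

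The smooth theory cannot answer these questions. It rests on the convergence of the normalized negative Hessian to the Fisher information, which is also used in Equation (45) of [8]. But a Laplace mixture log-likelihood is *convex* in the regression coefficients between its kinks. The kinks carry the information that the data would have if the labels were observed. The convexity between them is the missing information of [9] [10] [11].

We show that this splitting determines the mean number of stationary points. Let $\omega_1,\dots,\omega_D$ be the fractions of missing information for the $D$ selected coefficients. Let $N_k$ count the stationary points of index $k$ near the truth, and let $N_{\max}$ count the local maximizers. Under conditions A1–A4 below, and for dimension up to a small power of $n$,

$$
E N_{\max}\sim\prod_{l=1}^D\frac1{1-\omega_l},\qquad 
E\sum_{k=0}^D N_kt^k\sim\prod_{l=1}^D\frac{1+t\omega_l}{1-\omega_l}\quad(t\ge0). \tag{1}
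$$

The conditions ask for distinct slopes, smooth data with exponential tails, and penalty weights that do not depend on the sample. Groups may overlap. The errors need not be Laplace, provided that the population objective has a nondegenerate local maximum. We also prove that all these points select the same variables and are much closer to each other than $n^{-1/2}$.

Earlier counts concern other phenomena. Reeds [12] found a Poisson limit for the number of false maxima of the Cauchy likelihood, but these lie far from the truth. The bad maxima in [13] belong to the population likelihood. The exponentially many minima in [14] come from constructed data, and the count for least median of squares in [15] is global and combinatorial. Kac–Rice calculations such as [16] give exponential growth rates for smooth losses when the sample size is proportional to the dimension. We know of no earlier count of the consistent local maximizers of a Laplace mixture likelihood.

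Our proof borrows three ideas. Sums over interpolated subsets of observations appear in Koenker and Bassett [17]. The volume swept out by the subgradients of a convex function is its Monge–Ampère measure [18]. Averaging over small transformations of the sample is in the spirit of [19].

Section 2 defines the model and the counts. Section 3 locates the stationary points and computes their mean number. Section 4 derives the information interpretation and treats Gaussian covariates, and Section 5 concludes.

## 2. Model Overview

### 2.1. Penalized Laplace Mixture Regression

Let $z_1,\dots,z_n$ be independent copies of $z=(x,y)\in\mathbb R^p\times\mathbb R$, with joint density $f(z)$ and conditional density $f(y\mid x)$. The parameter is $\Psi=(\theta,\xi)$, where

$$\theta=(\alpha_j,\beta_j)_{j\le g},\qquad \xi=(\pi_1,\dots,\pi_{g-1},\sigma_1,\dots,\sigma_g),$$

and $\pi_g=1-\sum_{j<g}\pi_j$. Put $\kappa_j=\sqrt2/\sigma_j$. Let $\tilde x_j$ have $(1,x)$ in its $j$th block and zeros elsewhere, so that the $j$th residual is $r_j(\theta)=y-\tilde x_j^{\mathrm T}\theta$. For observation $i$ we write $\tilde x_{ij}$ and $r_{ij}$. The log-likelihood of one observation is

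$$
\ell(\Psi;z)=\log\sum_{j=1}^g\frac{\pi_j\kappa_j}{2}\exp\{-\kappa_j|r_j(\theta)|\}. \tag{2}
$$

Let $\mathcal G$ be a family of subsets of $\{1,\dots,p\}$, which may overlap. We study

$$
F_n(\Psi)=\sum_{i=1}^n\ell(\Psi;z_i)-n\sum_{j=1}^g\pi_j\sum_{G\in\mathcal G}\lambda_{jG}\|\beta_j^G\|,\qquad \lambda_{jG}\ge0. \tag{3}
$$

The penalty of [8] has this form, with $\mathcal G$ consisting of the singletons and a partition. Zero weights give the ordinary likelihood.

### 2.2. Stationary Points

For $s\in[-1,1]^g$, let $\ell(\Psi;z,s)$ be (2) with $s_jr_j$ in place of $|r_j|$. This function is smooth. If $\tau_j$ is the share of the $j$th term in the sum, then

$$
\nabla_\theta\ell=\sum_j\kappa_j\tau_js_j\tilde x_j,\qquad 
\nabla_\theta^2\ell=\operatorname{Cov}_{j\sim\tau}(\kappa_js_j\tilde x_j)\succeq0. \tag{4}
$$

When $s$ is omitted, derivatives are taken with $s$ frozen at the signs of the residuals.

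An array $s=(s_{ij})$ with entries in $[-1,1]$ is *admissible* at $\theta$ if $s_{ij}=\operatorname{sign}r_{ij}(\theta)$ whenever $r_{ij}(\theta)\ne0$. A *generalized gradient* of $F_n$ is obtained by choosing an admissible $s$ and a subgradient of each norm in (3). These vectors form a compact convex set. The derivative of $F_n$ in a direction $v$ is the minimum of their inner products with $v$.

We call $\Psi$ *stationary* if zero is a generalized gradient. Equivalently, no directional derivative is positive. Every local maximizer is stationary.

### 2.3. Curvature between and at the Kinks

Let $\Psi_0$ be the target parameter. Put $c_j(z)=\kappa_{0j}\tau_j(\Psi_0;z)$ and $c_{ij}=c_j(z_i)$. Let $\iota$ be the embedding $\theta\mapsto(\theta,0)$. Define

$$
B=E\nabla^2\ell(\Psi_0;z),\qquad 
K=2\sum_jE\left[c_j(x,\tilde x_j^{\mathrm T}\theta_0)\,f(\tilde x_j^{\mathrm T}\theta_0\mid x)\,\tilde x_j\tilde x_j^{\mathrm T}\right],\qquad 
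I=\iota K\iota^{\mathrm T}-B. \tag{5}
$$

Lemma 2 will show that $-I$ is the Hessian of $E\ell$ at $\Psi_0$.

## 3. Asymptotic Properties

The dimension, the law of $z$ and $\Psi_0$ may depend on $n$. The integer $g\ge2$, the constant $C_0$ and the positive function $c_0(\cdot)$ below are fixed.

**A1.** We have $\pi_{0j}\ge1/C_0$, $1/C_0\le\sigma_{0j}\le C_0$, $\|\theta_0\|\le C_0$, and $\|\beta_{0j}-\beta_{0l}\|\ge1/C_0$ for $j\ne l$.

**A2.** The law of $z$ has the following properties.

- The density is positive, and $\log f$ is locally Lipschitz with $\|\nabla\log f(z)\|\le C_0(p+\|z\|)$ almost everywhere.
- The function $y\mapsto f(y\mid x)$ is bounded by $C_0$ and is $C_0$-Lipschitz.
- $E\exp(|v^{\mathrm T}z|/C_0)\le2$ for all unit vectors $v$.
- If $x'$ is an orthogonal projection of $x$ of dimension at most $2g$, the density of $(x',y)$ is at least $c_0(u)$ on the centered ball of radius $u$, for every $u>0$.

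**A3.** $E\nabla\ell(\Psi_0;z)=0$, and the eigenvalues of $I$ are at least $1/C_0$.

**A4.** The weights are nonrandom, and $|\mathcal G|\le C_0p^2$. Whenever $\lambda_{jG}>0$, one of the following holds:

$$
\beta_{0j}^G=0\ \text{ and }\ \lambda_{jG}\ge n^{-1/3};\qquad\text{or}\qquad 
\|\beta_{0j}^G\|\ge n^{-1/4}\ \text{ and }\ \lambda_{jG}\le n^{-1/2}.
$$

Section 4 shows that A3 follows from A1 and A2 when the model is correct. It also gives examples of A2 and A4.

A coefficient is *discarded* if it belongs to a group with $\beta_{0j}^G=0$ and $\lambda_{jG}>0$. The other $D$ coefficients, including the intercepts, are *retained*. Without a penalty, $D=g(p+1)$. If every singleton has positive weight, the retained slopes are exactly the nonzero ones.

Let $K_1$, $B_1$ and $I_1$ be the matrices in (5) with the discarded coordinates deleted. Set

$$
H=I_{1,\theta\theta}-I_{1,\theta\xi}I_{1,\xi\xi}^{-1}I_{1,\xi\theta},\qquad 
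A=K_1-H=B_{1,\theta\theta}-B_{1,\theta\xi}B_{1,\xi\xi}^{-1}B_{1,\xi\theta}. \tag{6}
$$

Let $U$ be the open ball about $\Psi_0$ of a sufficiently small radius $\delta$, which depends only on $g$, $C_0$ and $c_0$. The *pattern* of a point is the array of signs, in $\{-,0,+\}$, of its residuals. Its *index* is $D$ minus the number of zeros in the pattern.

Let $N_k$ be the number of stationary points of index $k$ in $U$, and $N_{\max}$ the number of local maximizers in $U$. Points with the same pattern are counted once. By Theorem 1, this convention matters only on an event of very small probability.

Put $\Lambda=p\log n$. Since $m$ hyperplanes in $\mathbb R^d$ produce at most $(2m+1)^d$ patterns, all our counts are at most $e^{C\Lambda}$ for every sample.

Constants $c,C>0$ depend only on $g$, $C_0$ and $c_0$. We write $\tilde O(u)$ for a quantity of norm at most $C\Lambda^{C'}u$, with $C'$ absolute. An event has *overwhelming probability* if its complement has probability at most $Ce^{-c\Lambda^2}$. Throughout, $1\le p\le n^{\varepsilon_0}$ for a sufficiently small absolute constant $\varepsilon_0>0$, and $n$ is large.

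### 3.1. Preliminary Lemmas

Write $\psi(z)=\nabla\ell(\Psi_0;z)$.

**Lemma 1.** *Under A1 and A2, there are $c,u_0>0$ such that $B_{\theta\theta}\succeq c\,\mathrm{Id}$ and, for every unit vector $v$,*

$$
E(v^{\mathrm T}\psi)^2\ge c,\qquad 
E\left[\mathbf 1\{\min_j|r_j(\theta_0)|\ge u_0\}\,\|\nabla_z(v^{\mathrm T}\psi)\|^2\right]\ge c. \tag{7}
$$

**Proof.** Denote the components of $v$ by $\dot\alpha_j,\dot\beta_j,\dot\pi_j,\dot\sigma_j$, with $\sum_j\dot\pi_j=0$. At $\Psi_0$ we have $v^{\mathrm T}\psi=\sum_j\tau_jL_j$, where

$$
L_j=\kappa_js_j(\dot\alpha_j+x^{\mathrm T}\dot\beta_j)+\frac{\dot\pi_j}{\pi_j}+\frac{\dot\sigma_j}{\sigma_j}(\kappa_js_jr_j-1).
$$

The $g$ distinct hyperplanes $r_j=0$ divide $z$-space into open regions. Suppose that $v^{\mathrm T}\psi$ is constant on each region. On a region where its value is $\gamma$,

$$\sum_j\pi_j\kappa_je^{-\kappa_js_jr_j}(L_j-\gamma)=0.$$

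The exponents have distinct linear parts, because the slopes are distinct. Such exponentials are linearly independent over the polynomials, so $L_j\equiv\gamma$ for all $j$.

The coefficient of $y$ gives $\dot\sigma_j=0$, and that of $x$ then gives $\dot\beta_j=0$. Crossing the $j$th hyperplane alone reverses $s_j$ and leaves $L_l$ unchanged for $l\ne j$. It therefore leaves $\gamma$ unchanged, so $\dot\alpha_j=0$. Finally, $\dot\pi_j=\gamma\pi_j$ for all $j$ forces $\gamma=0$. Hence $v=0$.

Thus neither $v^{\mathrm T}\psi$ nor its $z$-gradient vanishes almost everywhere when $v\ne0$. Similarly, suppose that the covariance in (4) vanishes almost everywhere in a direction $\dot\theta$. On each region, the affine function $\kappa_js_j(\dot\alpha_j+x^{\mathrm T}\dot\beta_j)$ is then independent of $j$. Crossing the hyperplanes one at a time gives $\dot\theta=0$.

It remains to obtain uniform bounds. Each of the three integrands depends on $x$ only through its projection on the span of the $\beta_{0j}$ and $\dot\beta_j$. After a rotation, $(\Psi_0,v)$ therefore ranges over a compact set, with at most $2g$ covariates.

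Integrate each integrand against Lebesgue measure over $\{\|(x',y)\|<u,\ \min_j|r_j|>1/u\}$. By Fatou's lemma, the pairs $(\Psi_0,v)$ for which the integral exceeds $1/u$ form an open set. These sets increase with $u$ and cover the compact set, so one $u$ works for all pairs. The density bound in A2 finishes the proof. ∎

Since $B_{\xi\xi}=-I_{\xi\xi}$ is negative definite, (6) gives $A\succeq B_{1,\theta\theta}$. Hence, under A1–A3,

$$
\text{the eigenvalues of }A,\ H\text{ and }K_1\text{ lie in }[c,C]. \tag{8}
$$

For admissible $s$, define the score and its kink part by

$$
S(\Psi,s)=\sum_i\nabla\ell(\Psi;z_i,s_i),\qquad M(\theta,s)=\sum_{i,j}c_{ij}s_{ij}\tilde x_{ij}.
$$

Denote their expectations at a fixed parameter by $n\,m(\Psi)$ and $n\,\mu(\theta)$.

**Lemma 2.** *Under A1 and A2, on the closure of $U$,*

$$\|\nabla m(\Psi)+I\|\le C\|\Psi-\Psi_0\|,\qquad\|\nabla\mu(\theta)+K\|\le C\|\theta-\theta_0\|.$$

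**Proof.** In $\nabla\ell$, the only discontinuous factors are the signs $s_j$ displayed in (4). All other factors are locally Lipschitz. Integrate over $y$ given $x$, and differentiate.

The Lipschitz factors contribute $E\nabla^2\ell(\Psi;z)$. The moving jump of $s_j$ contributes $-2E[\kappa_j\tau_jf(y\mid x)\tilde x_j\tilde x_j^{\mathrm T}]$ to the $\theta\theta$ block, evaluated at $y=\tilde x_j^{\mathrm T}\theta$. At $\Psi_0$ the total is $-I$.

To compare $\Psi$ with $\Psi_0$, apply these matrices to unit vectors $v,w$, and let $e$ be the unit vector along $\Psi-\Psi_0$. With the signs frozen, the integrands and their derivatives along $e$ are bounded by a fixed polynomial in

$$|\tilde x_j^{\mathrm T}v_\theta|,\quad|\tilde x_j^{\mathrm T}w_\theta|,\quad|\tilde x_j^{\mathrm T}e_\theta|,\quad|r_j(\theta_0)|\qquad(j\le g).$$

The sign of $r_j$ changes only if $|r_j(\theta_0)|\le|\tilde x_j^{\mathrm T}(\theta-\theta_0)|$. Given $x$, this event has probability at most $C|\tilde x_j^{\mathrm T}(\theta-\theta_0)|$. On it, all residuals are bounded by sums of absolute linear forms in $(1,x)$. All the linear forms involved have bounded moments by A2, so Hölder's inequality gives the first bound.

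The second follows in the same way, since $c_j(x,y)f(y\mid x)$ is uniformly Lipschitz in $y$. ∎

**Lemma 3.** *Under A1 and A2, the following hold with overwhelming probability, uniformly over $\Psi,\Psi'$ in the closure of $U$ and over admissible $s,s'$.*

*(a) $\max_i\|z_i\|\le\Lambda^3$, and $\#\{(i,j):|r_{ij}(\theta)|\le u\}=\tilde O(1+nu)$ for all $u\ge0$.*

*(b) $S(\Psi,s)=n\,m(\Psi)+\tilde O(\sqrt n)$, and $\sum_i\nabla^2\ell(\Psi_0;z_i)=nB+\tilde O(\sqrt n)$.*

*(c) $S(\Psi,s)-S(\Psi',s')=n\{m(\Psi)-m(\Psi')\}+\tilde O\big(1+\sqrt{n\|\Psi-\Psi'\|}\big)$, and likewise for $M$ and $\mu$.*

**Proof.** The bound on $\|z_i\|$ follows from A2. Truncating at this level changes the expectations by $O(e^{-c\Lambda^2})$ and makes every summand $\tilde O(1)$. The indicators in (a) have mean at most $Cu$. The increments in (c) have second moment $\tilde O(\|\Psi-\Psi'\|)$, by the bound on sign changes used in Lemma 2.

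Take a grid of mesh $n^{-2}$ in $U$, which has at most $e^{C\Lambda}$ points. Let $u$ range over the multiples of $1/n$ in $(0,1]$. Bernstein's inequality, with failure probability $e^{-\Lambda^2}$ for each coordinate and each pair of grid points, proves the claims on the grid.

Passing to the nearest grid point changes each residual by $\tilde O(n^{-2})$, so (a) holds everywhere. By (a), this passage changes only $\tilde O(1)$ signs. It therefore changes each sum by $\tilde O(1)$, which gives (b) and (c) everywhere. ∎

We call the event of Lemma 3 the *good event*. We include in it the following general position property: in the space of retained coefficients, hyperplanes $r_{ij}=0$ with a common point have linearly independent normals. This holds almost surely, since $y$ has a conditional density and different components occupy different blocks. The index of a point in that space is then the dimension of its face in the hyperplane arrangement.

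### 3.2. Location of the Stationary Points

**Theorem 1.** *Assume A1–A4 and $p\le n^{\varepsilon_0}$. The following hold with overwhelming probability.*

*1) $F_n$ has a local maximizer in $U$. Every stationary point in $U$ is within $\tilde O(n^{-1/2})$ of $\Psi_0$, and its discarded coefficients are zero.*

*2) Any two stationary points in $U$ are within $\tilde O(1/n)$ of each other, and so are their values of $F_n$.*

*3) Distinct stationary points in $U$ have distinct patterns, and every local maximizer in $U$ has index zero.*

In particular, if every singleton has positive weight, all these points have exactly the support of the $\beta_{0j}$.

**Proof.** Work on the good event. Split the penalty as $P^++P^0$, where $P^0=n\sum_j\pi_jq_j(\beta_j)$ collects the terms with $\beta_{0j}^G=0$.

By A4, every generalized gradient of $P^+$ is $\tilde O(\sqrt n)$. The inner product of a generalized gradient of $P^0$ with $\Psi-\Psi_0$ equals $n\sum_j(2\pi_j-\pi_{0j})q_j(\beta_j)$, which is nonnegative for small $\delta$. By A3 and Lemmas 2 and 3(b), every generalized gradient $\Phi$ of $F_n$ therefore satisfies

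$$
\Phi^{\mathrm T}(\Psi-\Psi_0)\le-cn\|\Psi-\Psi_0\|^2+\tilde O(\sqrt n)\|\Psi-\Psi_0\|. \tag{9}
$$

So the maximum over the closure of $U$ is attained inside $U$. Also, all stationary points lie within some $\delta_n=\tilde O(n^{-1/2})$ of $\Psi_0$. We take $\delta_n\ge n^{-1/2}$ large enough that this remains true when the error bound for $S$ in Lemma 3(b) is doubled. Let $U_n$ be the ball of radius $2\delta_n$ about $\Psi_0$.

Let $w$ be the vector of discarded coefficients. On $U_n$, the generalized gradients of $F_n+P^0$ are $\tilde O(\sqrt n)$, whereas $P^0\ge cn^{2/3}\|w\|$. If $w\ne0$, the derivative of $F_n$ in the direction $-w$ is thus positive. This proves 1).

The same bounds show that setting $w$ to zero increases $F_n$ on $U_n$. Hence a point with $w=0$ is stationary, or a local maximizer, exactly when it is so for the restriction of $F_n$ to $w=0$.

*For the rest of Section 3 we work with this restriction and drop the subscript 1 from the matrices.*

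The restricted penalty is smooth on $U_n$, and A4 bounds its Hessian by $\tilde O(n^{3/4})$. Let $\Phi(\Psi,s)$ be the gradient of the restricted objective with signs frozen at $s$. If $s$ is admissible at some point of $U_n$, it differs from the signs at $\theta_0$ in $\tilde O(\sqrt n)$ places. Lemma 3(b) then gives

$$
n^{-1}\partial_\Psi\Phi(\Psi,s)=B+\tilde O(n^{-1/4})\qquad\text{throughout }U_n. \tag{10}
$$

For admissible pairs in $U_n$, put $\Delta=n(\Psi-\Psi')$. Since $\|\Delta\|=\tilde O(\sqrt n)$, we have $n^{-1/4}\|\Delta\|=\tilde O(\|\Delta\|^{1/2})$. Lemmas 2 and 3(c) yield

$$
\begin{aligned}
\Phi(\Psi,s)-\Phi(\Psi',s')&=-I\Delta+\tilde O(1+\|\Delta\|^{1/2}),\\
M(\theta,s)-M(\theta',s')&=-K\Delta_\theta+\tilde O(1+\|\Delta_\theta\|^{1/2}).
\end{aligned} \tag{11}
$$

At two stationary points the first left side is zero, so $\Delta=\tilde O(1)$. Along the segment joining them, (11) shows that the generalized gradients are $\tilde O(1)$. This proves 2).

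Suppose that the two points have the same pattern. Then $\Phi(\Psi',s)-\Phi(\Psi',s')$ is a combination of the vectors $\iota\tilde x_{ij}$ with $r_{ij}=0$, and these are orthogonal to $(\Delta_\theta,-\Delta_\xi)$. Hence, by (10),

$$
0=\{\Phi(\Psi,s)-\Phi(\Psi',s)\}^{\mathrm T}(\Delta_\theta,-\Delta_\xi)
=\Delta_\theta^{\mathrm T}B_{\theta\theta}\Delta_\theta+\Delta_\xi^{\mathrm T}I_{\xi\xi}\Delta_\xi+o(\|\Delta\|^2),
$$

and $\Delta=0$. Finally, (10) and Lemma 1 show that $F_n$ is strictly convex along each face when $\xi$ is fixed. A local maximizer must therefore lie on a face of dimension zero. This proves 3). ∎

We will need a partial converse to 3):

$$
\text{if }\Psi\in U_n\text{ has index }0,\ \Phi(\Psi,s)=0,\text{ and }|s_{ij}|<1\text{ whenever }r_{ij}=0,\text{ then }\Psi\text{ is a local maximizer.} \tag{12}
$$

Here $s$ is admissible at $\theta$. Indeed, the normals at such a point span $\mathbb R^D$. So there is $\epsilon>0$ such that, for each $v$, some admissible $s'$ satisfies $\Phi(\Psi,s')^{\mathrm T}v\le-\epsilon\|v_\theta\|$. Freezing the signs at $s'$ gives an upper bound for $F_n$ that is exact at $\Psi$. By (10),

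$$F_n(\Psi+v)-F_n(\Psi)\le-\epsilon\|v_\theta\|+Cn\|v_\theta\|\|v\|-cn\|v_\xi\|^2,$$

which is negative for small $v\ne0$.

### 3.3. The Mean Number of Stationary Points

**Theorem 2.** *Assume A1–A4 and $p\le n^{\varepsilon_0}$. Then, uniformly in $t\ge0$,*

$$
EN_{\max}=\{1+O(n^{-1/9})\}\frac{\det K_1}{\det H},\qquad 
E\sum_{k=0}^DN_kt^k=\{1+O(n^{-1/9})\}\frac{\det(K_1+tA)}{\det H}. \tag{13}
$$

*In particular, $e^{cD}\le EN_{\max}\le e^{CD}$ for large $n$.*

**Proof.** We construct a $D$-parameter family of samples with nearly the same law and the same kinks near $\theta_0$. The average count over this family is a volume, which we compute by comparison with a convex function. Put $R=n^{1/4}$ and $Q=\{h\in\mathbb R^D:\|h\|\le R\}$.

*Step 1. Moving the sample.* Choose a smooth cutoff $\chi(z)\in[0,1]$ with bounded gradient such that

- $\chi=1$ when $\min_j|r_j(\theta_0)|\ge u_0$ and $\|z\|\le\Lambda^3$;
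- $\chi=0$ when $\min_j|r_j(\theta_0)|\le u_0/2$ or $\|z\|\ge2\Lambda^3$.

Let $\partial_z\psi$ be the Jacobian matrix of the restricted score. By Lemma 1 and the tail bound in A2, $J=E[\chi\,\partial_z\psi\,(\partial_z\psi)^{\mathrm T}]\succeq c\,\mathrm{Id}$. For $\|h\|\le CR$, define

$$
V(z)=\chi(z)(\partial_z\psi)^{\mathrm T}J^{-1}\iota,\qquad T_hz=z+V(z)h/n. \tag{14}
$$

The field $V$ is smooth, and both $V$ and its derivative are $\tilde O(1)$. Thus $T_h$ is a diffeomorphism. Also $E[\partial_z\psi\,V]=\iota$. By Hoeffding's inequality, we may add to the good event that the sample mean of $\partial_z\psi\,V$ is $\iota+\tilde O(n^{-1/2})$.

Fix a sample in the good event, and apply $T_h$ to every observation. On $U$, each residual changes by $\tilde O(R/n)$. By Lemma 3(a), the score in the full parameter space changes by $\tilde O(R)=o(\sqrt n)$. Part 1) of Theorem 1 and the reduction to retained coefficients therefore hold for all the moved samples.

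An observation that moves has all its residuals bounded away from zero on $U_n$. Hence *the hyperplanes that meet $U_n$, and the admissible signs there, do not depend on $h$*.

Let $\Phi(\Psi,s,h)$ be the gradient for the moved sample. On $U_n$,

$$
n^{-1}\partial_\Psi\Phi=B+\tilde O(n^{-1/4}),\qquad\partial_h\Phi=\iota+\tilde O(n^{-1/2}). \tag{15}
$$

Consequently (11), (12) and the rest of Theorem 1 also hold for each fixed $h$.

*Step 2. Solving for $h$.* Fix a stationary point $\hat\Psi$ of the original sample, with signs $\hat s$. Use the coordinates $a=n(\theta-\hat\theta)$ and $b=n(\xi-\hat\xi)$. For admissible $s$, (11) and (15) give

$$
\Phi=-I\binom ab+\iota h+\tilde O\big(1+\|(a,b)\|^{1/2}\big). \tag{16}
$$

So every stationary point with $h\in Q$ has $\|(a,b)\|<C_1R$. Take $C_1$ large enough that the ball $\|a\|<C_1R$ also contains $\{a:\|Ha\|\le2R\}$. Define

$$\Gamma=\{(a,s):\|a\|<C_1R,\ s\text{ is admissible at }\hat\theta+a/n\}.$$

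This set is a finite disjoint union of $D$-dimensional cells. A cell of *type $k$* is the product of a relatively open $k$-dimensional face and the cube $[-1,1]^Z$. Here $Z$ is the set of the $D-k$ pairs $(i,j)$ whose residuals vanish on the face.

Fix $(a,s)\in\Gamma$. By (15), the derivative of $\Phi$ in $(h,b)$ is

$$
\begin{pmatrix}\mathrm{Id}&B_{\theta\xi}\\0&B_{\xi\xi}\end{pmatrix}+\tilde O(n^{-1/4}), \tag{17}
$$

and the constant matrix has a bounded inverse. By (16) and the contraction principle, the equation $\Phi=0$ has exactly one solution $(h,b)$ in a ball of radius $C_2R$, for a large constant $C_2$. The solution is smooth on each cell. Eliminating $b$ in (16) gives

$$
h(a,s)=Ha+\tilde O(\sqrt R). \tag{18}
$$

A stationary point determines its array $s$, because the normals indexed by $Z$ are independent. Hence, for $h\in Q$, the count $N_k(h)$ of the moved sample is the number of preimages of $h$ in cells of type $k$.

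The area formula [20] states that the integral of the number of preimages of a $C^1$ map equals the integral of its absolute Jacobian determinant. Thus

$$
\int_QN_k(h)\,dh=\sum_{\text{cells of type }k}\ \int_{\text{cell}}\mathbf 1\{h(a,s)\in Q\}\,|\operatorname{Jac}h|. \tag{19}
$$

The boundaries of the cubes have null image. So (12) and Theorem 1 give $N_{\max}(h)=N_0(h)$ for almost every $h\in Q$.

*Step 3. The Jacobian.* On a cell, the derivative of $\Phi$ in $s_{ij}$, for $(i,j)\in Z$, is exactly $\kappa_j\tau_{ij}\,\iota\tilde x_{ij}$. These observations do not move, and $\log(\kappa_j\tau_{ij})$ is $\tilde O(1)$-Lipschitz in $\Psi$. Hence

$$\kappa_j\tau_{ij}=c_{ij}\{1+\tilde O(n^{-1/2})\}.$$

Differentiate $\Phi=0$ along the cell and invert (17). In view of (6), the result is

$$
dh=-P\Big(\tilde A\,da+\sum_{(i,j)\in Z}\kappa_j\tau_{ij}\,\tilde x_{ij}\,ds_{ij}\Big),
$$

where $P=\mathrm{Id}+\tilde O(n^{-1/4})$ and $\tilde A=A+\tilde O(n^{-1/4})$.

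Let $T$ be the tangent space of the face. The normals indexed by $Z$ span $T^\perp$. So the map in parentheses is block triangular for the splitting $T\oplus T^\perp$. Let $A_T$ be the compression of $A$ to $T$, and let $\nu_Z$ be the $(D-k)$-dimensional volume spanned by these normals. Since $A_T\succeq c\,\mathrm{Id}$ and $D\le C\Lambda$,

$$
|\operatorname{Jac}h|=\{1+\tilde O(n^{-1/4})\}\,\det(A_T)\,\nu_Z\prod_{(i,j)\in Z}c_{ij}. \tag{20}
$$

The error is relative, so no lower bound on $\nu_Z$ is needed.

*Step 4. Comparison with a convex function.* For $t\ge0$, put

$$
\varphi_t(a)=\frac t2a^{\mathrm T}Aa+\sum_{i,j}c_{ij}\big|n\,r_{ij}(\hat\theta)-\tilde x_{ij}^{\mathrm T}a\big|.
$$

Its subgradients at $a$ are exactly the vectors

$$w_t(a,s)=tAa-M(\hat\theta+a/n,s),\qquad s\text{ admissible}.$$

On a cell of type $k$, the same triangular structure gives

$$
|\operatorname{Jac}w_t|=t^k\det(A_T)\,\nu_Z\prod_{(i,j)\in Z}c_{ij}. \tag{21}
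$$

Unlike $h$, the map $w_t$ takes almost every value at most once. Indeed, the vectors that are subgradients of a convex function at two distinct points form a null set [18], and the pair $(a,w_t)$ determines $s$. So the integral of (21) over the part of $\Gamma$ above a set $\mathcal E$ equals $\operatorname{vol}\partial\varphi_t(\mathcal E)$.

Let $\mathcal E_u=\{a:\|Ha\|\le uR\}$. By (18), the set $\{h(a,s)\in Q\}$ lies between the parts of $\Gamma$ above $\mathcal E_{1-\eta}$ and $\mathcal E_{1+\eta}$, for some $\eta=\tilde O(n^{-1/8})$. Combining (19)–(21), and enlarging $\eta$ if necessary,

$$
(1-\eta)\operatorname{vol}\partial\varphi_t(\mathcal E_{1-\eta})\le\int_Q\sum_kt^kN_k(h)\,dh\le(1+\eta)\operatorname{vol}\partial\varphi_t(\mathcal E_{1+\eta}). \tag{22}
$$

By (11), with $w_*=-M(\hat\theta,\hat s)$,

$$w_t(a,s)=w_*+(K+tA)a+\tilde O(\sqrt R)\qquad\text{on }\Gamma.$$

The error does not depend on $t$. For $1/2\le u\le3/2$ and a suitable $\eta'=\tilde O(n^{-1/8})$, we claim that

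$$
w_*+(K+tA)\mathcal E_{u-\eta'}\subset\partial\varphi_t(\mathcal E_u)\subset w_*+(K+tA)\mathcal E_{u+\eta'}. \tag{23}
$$

The second inclusion follows from $K+tA\succeq c\,\mathrm{Id}$. For the first, let $w=w_*+(K+tA)a_0$ with $a_0\in\mathcal E_{u-\eta'}$. On a sphere about $a_0$ of a suitable radius $\tilde O(\sqrt R)$, every subgradient of $\varphi_t(a)-w^{\mathrm T}a$ points strictly outward. This convex function therefore has a minimizer inside the sphere, and $w$ is a subgradient of $\varphi_t$ there. This proves (23).

Now $\operatorname{vol}\mathcal E_u=u^D\operatorname{vol}Q/\det H$. So (22) and (23) give, for every sample in the good event,

$$
\frac1{\operatorname{vol}Q}\int_Q\sum_kt^kN_k(h)\,dh=\{1+\tilde O(n^{-1/8})\}\frac{\det(K+tA)}{\det H}. \tag{24}
$$

*Step 5. Returning to the original law.* Let $Y$ be a statistic with $0\le Y\le e^{C\Lambda}$, and let $Y(h)$ be its value on the moved sample. A change of variables gives

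$$
EY=E[Y(h)\mathcal L_h],\qquad\mathcal L_h=\prod_{i=1}^n\frac{f(T_hz_i)\det\partial_zT_h(z_i)}{f(z_i)}.
$$

The factors are independent with mean one. By A2, they equal $1+\tilde O(R/n)$ everywhere. Hence $E\mathcal L_h^2\le2$, and Hoeffding's inequality gives $\mathcal L_h=1+\tilde O(n^{-1/4})$ with overwhelming probability.

By the Cauchy–Schwarz inequality, all exceptional events contribute at most $Ce^{C\Lambda-c\Lambda^2}$. Averaging over $h\in Q$ yields

$$
EY=\{1+\tilde O(n^{-1/4})\}\,E\left[\frac{\mathbf 1_{\rm good}}{\operatorname{vol}Q}\int_QY(h)\,dh\right]+O(e^{-c\Lambda^2}). \tag{25}
$$

Apply (25) to $Y=N_{\max}$ and to $Y=(1+t)^{-D}\sum_kt^kN_k$, and use (24). By (8), the main terms are at least $e^{-C\Lambda}$, so the additive error is negligible. For small $\varepsilon_0$ we have $\tilde O(n^{-1/8})=O(n^{-1/9})$, which proves (13). The exponential bounds follow from (8) and $K_1=H+A$. ∎

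### 3.4. Failure of Uniqueness in Fixed Dimension

A large mean could in principle come from rare samples. In fixed dimension we can exclude this.

**Theorem 3.** *Assume A1–A4, with $p$ fixed. Let $d_n$ be the diameter of the set of stationary points in $U$, taken as zero if the set is empty. Then every moment of $N_{\max}+\sum_kN_k+nd_n$ is bounded as $n\to\infty$, and*

$$\liminf_{n\to\infty}P(N_{\max}\ge2)>0.$$

**Proof.** Here constants, and the powers of $\log n$ in $\tilde O$, may depend on $p$ and on the order of the moment.

Consider the points $\theta$ of the lattice $(n\sqrt D)^{-1}\mathbb Z^D$ within $3\delta_n/2$ of $\theta_0$. Fix a small $\epsilon>0$ and a large $C_3$. Call an integer $L\ge4$ *regular at $\theta$* if

- at most $C_3L$ of the hyperplanes meet the ball of radius $L/n$ about $\theta$; and
- $\|M(\theta',s')-M(\theta'',s'')+nK(\theta'-\theta'')\|\le\epsilon L$ for all admissible pairs in that ball.

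Choose an integer $L_0=\tilde O(1)$ large enough that $(L_0-1)/n$ exceeds the diameter bound of Theorem 1 for all moved samples. By (11) and Bernstein's inequality, we can also arrange that $L_0$ is regular at all lattice points with overwhelming probability. We add this to the good event.

Let $W(\theta)$ be the least $L\ge4$ such that all integers in $[L,L_0]$ are regular at $\theta$. Put $W(\theta)=L_0$ if there is none.

*Step 1. Moments of $W$.* Cover the ball of radius $L/n$ by a bounded number of balls of radius $\epsilon'L/n$. Within a small ball, $M$ varies by at most $2\sum c_{ij}\|\tilde x_{ij}\|$, summed over the hyperplanes that meet it. This sum has mean at most $C\epsilon'L$. Between two centers, the mean increment of $M$ is $-nK(\theta'-\theta'')+o(L)$, by Lemma 2. The number of hyperplanes meeting the large ball has mean at most $CL$.

Each of these finitely many quantities is a sum of $n$ independent terms whose $q$th absolute moments are at most $C_qL/n$. Rosenthal's inequality [21] bounds its $q$th central absolute moment by $C_qL^{q/2}$ for $q\ge2$. For small $\epsilon'$, the probability that $L$ is not regular is thus at most $C_qL^{-q/2}$. Summing over $L$ shows that all moments of $W(\theta)$ are bounded, uniformly in $n$ and $\theta$.

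*Step 2. Averages of $W$.* Let $X$ be the sum of $W(\theta)^q$ over the lattice points in a given ball of radius $CR/n$. Then $EX\le CR^D$.

The variable $W(\theta)$ depends only on observations with a hyperplane within $L_0/n$ of $\theta$. So replacing one observation changes $X$ by $\tilde O(R^{D-1})$. It changes nothing unless the old or the new observation has a hyperplane near the ball, and each does so with probability $O(R/n)$.

The Doob martingale of $X$ therefore has increments $\tilde O(R^{D-1})$ and total conditional variance $\tilde O(R^{2D-1})$. The martingale form of Bernstein's inequality [22] gives $X\le EX+\tilde O(R^{D-1/2})$ with overwhelming probability. Take a union bound over the polynomially many lattice centers. We may then add to the good event that

$$
\sum_{\|\theta-\hat\theta\|\le2C_1R/n}W(\theta)^q\le C_qR^D. \tag{26}
$$

*Step 3. Bounding the counts.* Take two solutions $(\Psi',s',h')$ and $(\Psi'',s'',h'')$ of $\Phi=0$. Suppose that $\theta'$ and $\theta''$ lie within $L/n$ of a lattice point $\theta$, where $L\le L_0$ is regular.

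Only $\tilde O(1)$ signs differ between the two solutions, and the corresponding residuals are $\tilde O(1/n)$. Changing these signs therefore changes $\Phi$ by $\iota\,\Delta M+\tilde O(n^{-1/2})$. Together with (15), this gives

$$
0=B\binom{\Delta a}{\Delta b}+\iota(\Delta h+\Delta M)+o\big(1+\|\Delta a\|+\|\Delta b\|+\|\Delta h\|\big).
$$

Substitute $\Delta M=-K\Delta a+O(\epsilon L)$ and eliminate $\Delta b$. With constants independent of $\epsilon$,

$$
\Delta h=H\Delta a+O(\epsilon L),\qquad\Delta b=O(L). \tag{27}
$$

Let $Q_\theta$ be the set of $h\in Q$ for which some stationary point has $\|\theta'-\theta\|\le1/n$. By (27) with $L=W(\theta)$, this set has diameter $O(W(\theta))$. Its volume is thus $O(W(\theta)^D)$.

Let $h\in Q_\theta$, and let $\Psi''$ be any other stationary point for the same $h$. Put $L=\lceil n\|\theta''-\theta\|\rceil\le L_0$. If $L>W(\theta)$, then (27) with $\Delta h=0$ gives $L-2\le C\epsilon L\le L/2$. This is impossible, since $L>4$.

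So all stationary points for this $h$ have their coefficients within $W(\theta)/n$ of $\theta$. Counting the patterns in that ball, and using the bound on $\Delta b$, shows that $Y=N_{\max}+\sum_kN_k+nd_n$ satisfies $Y(h)\le CW(\theta)^D$.

The sets $Q_\theta$ with $\|\theta-\hat\theta\|\le2C_1R/n$ cover $Q$. Hence, by (26),

$$\int_QY(h)^q\,dh\le C\sum_\theta W(\theta)^{D(q+1)}\le CR^D.$$

Equation (25) now gives $EY^q\le C$. Finally, Theorem 2 gives $EN_{\max}\ge1+c$ for large $n$. By the Cauchy–Schwarz inequality,

$$P(N_{\max}\ge2)\ge\frac{\{E(N_{\max}-1)_+\}^2}{EN_{\max}^2}\ge c'>0.\qquad∎$$

## 4. The Missing Information Formula

Suppose that $f(y\mid x)$ is the Laplace mixture with parameter $\Psi_0$, and that A1 and A2 hold. On the hyperplane $r_j=0$ we have $\tau_jf(y\mid x)=\pi_{0j}\kappa_{0j}/2$. So (5) becomes

$$
K=\sum_j\frac{2\pi_{0j}}{\sigma_{0j}^2}\,E\,\tilde x_j\tilde x_j^{\mathrm T}. \tag{28}
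$$

This is the Fisher information for $\theta$ when the labels are observed. In that experiment, $\theta$ and $\xi$ are orthogonal.

Write $f_\Psi=e^\ell$. With frozen signs, $\nabla^2\ell=\nabla^2f_\Psi/f_\Psi-\psi\psi^{\mathrm T}$ at $\Psi_0$. Integrate $\nabla^2f_\Psi$ over $y$ and average over $x$. The $\theta\theta$ block gives (28). The $\theta\xi$ block vanishes by the symmetry of each component, and the $\xi\xi$ block vanishes because the total mass is one. Therefore

$$I=E\psi\psi^{\mathrm T}.$$

The same reasoning gives $E\psi=0$. Thus A3 follows from Lemma 1, and $H$ is the efficient information for the retained coefficients when the labels are hidden.

The eigenvalues $\omega_1,\dots,\omega_D$ of $\mathrm{Id}-K_1^{-1}H$ are the fractions of missing information. Substituting them in (13) proves the following.

**Corollary 1.** *Suppose that the Laplace mixture model is correct, that A1, A2 and A4 hold, and that $p\le n^{\varepsilon_0}$. Then (1) holds with relative error $O(n^{-1/9})$.*

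In words, the mean number of maxima is the factor by which hiding the labels inflates the generalized variance bound for the coefficients.

Condition A2 holds when $x\sim N(0,\Sigma)$, the eigenvalues of $\Sigma$ are bounded above and away from zero, and $y$ follows a Laplace mixture regression satisfying A1. The first three properties are immediate. For the last, note that given a bounded value of $x'$, the variable $x^{\mathrm T}\beta_{01}$ is normal with bounded mean and variance. The same check covers normal and contaminated normal errors. For those, A1 and A3 remain assumptions on the population maximizer.

For Gaussian covariates the growth rate is explicit.

**Corollary 2.** *In Corollary 1, let $x\sim N(0,\Sigma)$ and use no penalty. Let $r$ be the dimension of the span of the $\beta_{0j}$. Then*

$$
EN_{\max}=\{1+O(n^{-1/9})\}\,\gamma_0\,\gamma^{\,p-r},\qquad 
\gamma=\frac{\pi_{01}\cdots\pi_{0g}}{\det\big(E[\tau_j\tau_ls_js_l]\big)_{j,l\le g}}\ge1+c. \tag{29}
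$$

*Here $\tau_j$ and $s_j=\operatorname{sign}r_j$ are evaluated at $\Psi_0$, and $\gamma_0$ is the ratio $\det K/\det H$ for the model with only the $r$ relevant linear combinations of the covariates.*

**Proof.** The ratio $\det K/\det H$ is unchanged by invertible linear transformations of $x$. So we may take $x$ standard normal, with its last $p-r$ coordinates independent of the other coordinates and of $y$.

For each such coordinate $x_u$, the $g$ scores $\kappa_j\tau_js_jx_u$ are uncorrelated with all other scores. Their block in $H$ is $(\kappa_j\kappa_lE[\tau_j\tau_ls_js_l])$, and their block in $K$ is $\operatorname{diag}(\pi_j\kappa_j^2)$. Each of the $p-r$ blocks contributes the factor $\gamma$, which is at least $1+c$ by (8). ∎

Thus each irrelevant covariate multiplies the mean number of maxima by $\gamma$. A penalty satisfying A4 with positive singleton weights reduces the mean to $e^{\Theta(D)}$, where $D$ counts only the intercepts and the nonzero slopes.

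Adaptive weights can satisfy A4. Suppose that the nonzero slopes are at least $n^{-1/4}$ in absolute value. Let $\tilde\theta$ be computed from an independent pilot sample, and take

$$\lambda_{jG}=\min\{1,\ n^{-4/5}/\|\tilde\beta_j^G\|\}.$$

Conditionally on any pilot sample with $\|\tilde\theta-\theta_0\|\le n^{-7/15}$, these weights meet the bounds in A4 for large $n$.

## 5. Conclusion

Under A1–A4, the consistent local maximizer of a Laplace mixture regression likelihood fails to be unique, in fixed dimension, with probability bounded away from zero. For dimension up to a small power of $n$, the mean number of maximizers is a ratio of two determinants. In the correct model these are the complete and the observed information. The maximizers differ by only $\tilde O(1/n)$, so the choice among them does not affect first-order inference.

Several restrictions remain. In growing dimension we determine the mean count, and we do not prove that a typical sample has exponentially many maxima. The results concern the exact objective (3) near $\Psi_0$, and say nothing about distant maxima or smoothed objectives. Discrete covariates, errors with polynomial tails, and weights estimated from the same sample are not covered.
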